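# Learning from Positive and Unlabeled Data with Recursively Estimated Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

*Arbitrary-positive, unlabeled* (aPU) *learning* recovers a shifted positive class through two nested subtractions, each weighted by a class prior. With known priors, the nesting can continue to any depth. This paper asks how deep it can go when the priors must be estimated. Under the standard irreducibility assumption, every depth is identifiable. We show that depth two, which is aPU learning itself, has a universally consistent learner, and that depth three has none. We then quantify the failure exactly. At depth $T\ge3$, there are $T$ learners of which one is always consistent, $T-1$ learners never suffice, and the best worst-case limiting probability of success is $1/T$. Finally, even at depth two, no finite list of estimators can recover the share of test positives that still follow the old positive distribution.

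## 1 Introduction

*Positive-unlabeled* (PU) *learning* reconstructs the negative class by subtracting the positive class from an unlabeled mixture. The amount to subtract is the *class prior*. It is rarely known, but the *irreducibility* condition that identifies it also allows it to be estimated consistently [1].

Hammoudeh and Lowd [2], building on Sakai and Shimizu [3], let the positive class shift arbitrarily while the negative class stays fixed. Their recursive risk estimator subtracts twice. Old positives expose the negatives, and the negatives expose the new positives. They observe that such recursions are consistent at any depth. This suggests that one labeled set could serve through many shifts, provided the classes move one at a time. A spam filter, for example, could survive a new campaign and later a change of user base.

That analysis takes the priors as given. For an unknown test prior, [2] suggests passing a surrogate negative set to an ordinary prior estimator. Each prior in such a chain is identifiable, and each link on its own is an ordinary PU problem. *Can the chain be estimated?*

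We give three answers, indexed by the number $T$ of subtractions. The results are theoretical, and their proofs appear in the supplemental materials.

1. For aPU learning ($T=2$), one linear program estimates both priors consistently and yields a Bayes-consistent classifier. It needs only irreducibility.
2. For $T\ge3$, no learner is consistent. The least number of learners such that one of them is always consistent is
$$1,\ 1,\ 3,\ 4,\ 5,\ \dots\qquad\text{for } T=1,2,3,4,5,\dots$$
3. Already for $T=2$, the size of the positive shift is identifiable but not estimable. To locate it within $\tau$ from unlimited data takes $\Omega(1/\tau)$ guesses, the same order as with no data.

## 2 Ordinary Prior Estimation

For finite measures $\mu$ and $\nu\ne0$ on $\mathbb R^d$, define
$$\kappa(\mu\mid\nu):=\sup\{c\ge0:\ c\nu\le\mu\}.$$
The measure $\mu$ is *irreducible* with respect to $\nu$ if $\kappa(\mu\mid\nu)=0$. Suppose that $U=\pi P+(1-\pi)N$ and that $N$ is irreducible with respect to $P$. Then $\pi=\kappa(U\mid P)$.

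Blanchard, Lee and Scott [1] estimate $\kappa(U\mid P)$ consistently for all $U$ and $P$. They also show that convergence can be arbitrarily slow. Rates become available under stronger conditions, such as an *anchor set* that has positive mass under $P$ and none under $N$ [4, 5].

## 3 Recursive Positive-Unlabeled Learning

An *instance of depth $T$* consists of Borel distributions $Q_0,\dots,Q_T$ on $\mathbb R^d$ and priors $a_1,\dots,a_T\in(0,1)$ such that
$$\kappa(Q_t\mid Q_{t-1})=0\qquad(1\le t\le T).\tag{1}$$
Even indices are positive classes and odd indices are negative classes. The learner receives $n$ independent examples from each of
$$U_0:=Q_0,\qquad U_t:=a_tQ_{t-1}+(1-a_t)Q_t\quad(1\le t\le T).$$
It knows none of the priors. Every instance is identifiable, because $a_t=\kappa(U_t\mid Q_{t-1})$ determines $Q_t$ from $Q_{t-1}$.

Depth one is ordinary PU learning. Depth two is aPU learning, with training positives $Q_0$, negatives $Q_1$, test positives $Q_2$, and priors $a_1=\pi_{\rm tr}$ and $a_2=1-\pi_{\rm te}$. Depth three appends one shift of the negative class. Taken alone, that kind of shift reduces to ordinary PU learning [3].

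**Risk** A classifier is a Borel set $G$ of points assigned to the class of $Q_T$. Its risk is
$$\operatorname{err}(G):=a_TQ_{T-1}(G)+(1-a_T)Q_T(G^c).$$
Its *excess risk* is measured against the Bayes risk. A learner is *strongly consistent* on an instance if, almost surely, its prior estimates converge to $a_1,\dots,a_T$ and its excess risk tends to zero.

### 3.1 Relating Recursive PU Learning and Earlier Prior Estimators

Theorem 4 of [2] shows that thinning the training mixture by its *exact* posterior gives a true negative sample. Approximate negatives need separate treatment because $\kappa$ is discontinuous. If $Q_0$ gives mass to a $U_2$-null set, then
$$\kappa\big(U_2\mid(1-\delta)Q_1+\delta Q_0\big)=0\quad\text{for every }\delta\in(0,1].$$

The closest work is by Katz-Samuels, Blanchard and Scott [6], who estimate distributions obtained by iterating $\kappa$. They treat more general mixing patterns, but assume at least *joint irreducibility*: a linear combination of the components is a non-negative measure only if all its coefficients are non-negative. This fails whenever the new positives contain a share of the old ones. In particular, it fails in the benchmark of [2] where the positive digits grow from $\{7,9\}$ to $\{1,3,5,7,9\}$. Condition (1) allows such overlap.

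Work on open set label shift [7] and on prior-free PU bounds [8] starts from labeled samples of the subtracted components, so it involves no nesting of this kind.

### 3.2 Relating Recursive PU Learning and Inference in the Limit

Topological obstructions to consistency are classical [9, 10], as is one-sided inference for semicontinuous functionals [11]. The link between teams of learners and success probabilities comes from inductive inference [12]. Replacing a lexicographic objective by a weighted sum is a standard optimization device [13]. We use all four ideas. Our contribution is to show that nested prior estimation has such an obstruction, and to determine where it begins and how large it is.

## 4 aPU Learning via a Joint Linear Program

We estimate all priors at once, after a change of variables that makes the recursion linear.

### Step #1: Linearize the Recursion

For $\theta\in\mathbb R_{\ge0}^T$, define the signed measures
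$$S_0(\theta):=U_0,\qquad S_t(\theta):=\theta_tU_t-S_{t-1}(\theta),$$
and the closed convex set
$$K:=\{\theta\ge0:\ S_t(\theta)\ge0\text{ for all }t\}.$$
Put $w_0:=1$, $w_t:=w_{t-1}(1-a_t)/a_t$ and $\theta_t^*:=w_{t-1}/a_t$. By induction, $S_t(\theta^*)=w_tQ_t$. Hence $\theta^*\in K$ and $a_t=S_{t-1}(\theta^*)(\mathbb R^d)/\theta_t^*$. Irreducibility becomes
$$cU_t\ge S_{t-1}(\theta^*)\ \Longrightarrow\ c\ge\theta_t^*.\tag{2}$$
Thus $\theta^*$ is the lexicographically least point of $K$.

### Step #2: Optimize over a Confidence Set

Fix nested finite partitions $\mathcal P_n$ that generate the Borel sets and have $|\mathcal P_n|\le\sqrt n$. Slowly refined dyadic grids will do. Write
$$\operatorname{neg}_n(\mu):=\sum_{C\in\mathcal P_n}\max\{0,-\mu(C)\},\qquad\epsilon_n:=2n^{-1/4}.$$
Let $\widehat S_t$ be $S_t$ computed from the empirical distributions $\widehat U_t$. Define the polyhedron
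$$\widehat K_n:=\big\{\theta\ge0:\ \operatorname{neg}_n(\widehat S_t(\theta))\le\epsilon_n(1+\|\theta\|_1)\text{ for all }t\big\}.$$

> **Algorithm 1** Joint prior estimation
>
> **Input**: The $T+1$ samples and a weight $\Lambda\ge1$
>
> 1. Find a minimizer $\hat\theta$ of $J_\Lambda(\theta):=\sum_t\Lambda^{-t}\theta_t$ over $\widehat K_n$.
> 2. Output the priors $\hat a_t:=\widehat S_{t-1}(\hat\theta)(\mathbb R^d)/\hat\theta_t$.
> 3. Output the union $\widehat G$ of the cells on which $\widehat S_T(\hat\theta)>\widehat S_{T-1}(\hat\theta)$.

If a step is undefined, here or in Algorithm 2, the output is arbitrary.

**Theorem 1.** *Fix any $\Lambda\ge1$. Algorithm 1 is strongly consistent on every instance of depth $T\le2$. It is also strongly consistent at every depth when $Q_0,\dots,Q_T$ are jointly irreducible.*

So aPU learning needs no known prior, anchor set, or learnable posterior. The reason is monotonicity: increasing $\theta_1$ can only increase the smallest feasible $\theta_2$, so one-sided errors remain one-sided.

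## 5 Learning at Depth Three and Beyond

The monotonicity ends at $S_2=\theta_2U_2-\theta_1U_1+U_0$, where the two estimates enter with opposite signs. A vanishing error can leave a trace of $Q_0$ in the estimate of $Q_2$, and a trace can change the next value of $\kappa$ completely. Since there is no convergence rate, the learner cannot tell how small a trace it should ignore.

### Identifying the Missing Information

It turns out that the learner lacks just one integer, $\dim K\in\{1,\dots,T\}$.

For a compact convex set $E=-E$, define its Kolmogorov widths
$$\sigma_j(E):=\min_{\dim W<j}\ \max_{v\in E}\operatorname{dist}(v,W),$$
where $W$ ranges over linear subspaces. Let $E^t$ denote the projection of $E$ onto the first $t$ coordinates.

> **Algorithm 2** Joint prior estimation with a guessed dimension
>
> **Input**: The $T+1$ samples and a guess $k\in\{1,\dots,T\}$
>
> 1. Let $\widehat M$ be the least integer such that $\widehat K_n$ meets $[0,\widehat M-1]^T$.
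> 2. Set $\widehat B:=\widehat K_n\cap[0,\widehat M]^T$, $\ \widehat E:=\widehat B-\widehat B$ and $\delta_n:=\sigma_{k+1}(\widehat E)+1/n$.
> 3. Among the widths $\sigma_j(\widehat E^t)$ with $1\le j\le t\le T$, let $\hat\rho$ be the smallest that exceeds $\sqrt{\delta_n}$.
> 4. Run Algorithm 1 with $\Lambda=1+4\widehat M/\hat\rho$.

**Theorem 2.** *On every instance of depth $T$, Algorithm 2 with $k=\dim K$ is strongly consistent. So is Algorithm 1 with any fixed $\Lambda\ge\Lambda_0$, where $\Lambda_0<\infty$ depends on the instance.*

**What if nothing disappears?** Suppose that $U_{t-1}\le CU_t$ for all $t$ and some unknown $C$. Then $K$ contains every $\theta$ with $\theta_t\ge C\theta_{t-1}$ for all $t$, where $\theta_0=1$. Hence the single guess $k=T$ is always right.

### Every Guess Is Needed

An *$r$-list learner* is a possibly randomized procedure that outputs up to $r$ candidates. The candidates are either classifiers or estimates of $a_T$. It *$\tau$-succeeds* if some candidate has excess risk, or absolute error respectively, below $\tau$.

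**Theorem 3.** *Let $T\ge3$ and $\tau=1/(8T^2)$. For every $r$-list learner, there is an instance of depth $T$ on which*
$$\liminf_{n\to\infty}\Pr[\tau\text{-success}]\le r/T.$$
*The instance can be chosen with countable support, all priors in $[1/4,3/4]$, and consecutive classes irreducible in both directions.*

Running Algorithm 2 on $r$ distinct, uniformly random guesses matches this bound.

**Corollary 4.** *For $T\ge3$, $1\le r\le T$ and $0<\tau\le1/(8T^2)$,*
$$\sup_{r\text{-list learners}}\ \inf_{\text{instances}}\ \liminf_{n\to\infty}\Pr[\tau\text{-success}]=\frac rT.$$

In particular, every sufficiently large fixed $\Lambda$ works on a given instance, yet no rule for choosing $\Lambda$ from the data works on all instances. The obstruction is due entirely to the priors. If they are known, then so is $\theta^*$, and the last step of Algorithm 1 is consistent at every depth.

## 6 Measuring the Positive Shift

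Return to aPU learning. A natural measure of the shift is the *retained share*
$$\gamma:=\kappa(Q_2\mid Q_0).$$
It is the largest fraction of test positives that can be attributed to the training positive distribution. For spam, $1-\gamma$ is the fraction of attacks that are new. The retained share is identifiable, and by Theorem 1 both priors needed to define it are estimable. The share itself is not.

**Theorem 5.** *Let $m\ge1$ and $\tau=1/(5(m+1))$. For every procedure that outputs $r$ numbers, there is an instance of depth two on which*
$$\liminf_{n\to\infty}\Pr[\text{some output is within }\tau\text{ of }\gamma]\le\frac r{m+1}=5r\tau.$$
*This holds even if the procedure knows that $\pi_{\rm tr}=1/2$ and also receives $n$ labeled negatives.*

Taking $m\ge r$ shows that no finite list of estimators always contains a consistent one.

## 7 Conclusions

With known priors, recursive PU learning works at every depth. With estimated priors and irreducibility alone, it works exactly up to depth two. At depth $T\ge3$, the shortfall is precisely one choice among $T$ alternatives.

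These statements are asymptotic, and uniform rates are already impossible at depth one. Our hard instances exploit the fact that irreducibility may be witnessed only by ever rarer points. We have not determined the best rates under quantitative assumptions that exclude this.

## 8 Broader Impact

Systems that adapt without new labels often reuse one stage's inferred class as the next stage's reference data. Our results show that guarantees for the separate stages need not add up to a guarantee for the system. Such systems need stronger assumptions or occasional fresh labels. The same caution applies to reported rates of novel attacks.

---

# Supplemental Materials

## A Nomenclature

| Symbol | Meaning |
|---|---|
| $Q_t,\ U_t,\ a_t$ | Class distribution, observed mixture, and prior of the inherited class |
| $S_t(\theta),\ K,\ \theta^*$ | Linearized residue, feasible set, and true parameter |
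| $\lvert\mu\rvert$ | Total mass of a non-negative measure |
| $\lVert\mu\rVert_n$ | $\sum_{C\in\mathcal P_n}\lvert\mu(C)\rvert$ |
| $\sigma_j(E),\ E^t$ | Kolmogorov width and coordinate projection |

## B Proofs

### B.1 Proof of Theorem 1

**Lemma 6.** *Almost surely, both of the following hold.*

*(i) $K\subseteq\widehat K_n$ for all large $n$.*

*(ii) If $\theta^n\in\widehat K_n$ and $\theta^n\to\theta$ along a subsequence, then $\theta\in K$.*

*Proof.* Cauchy–Schwarz gives $\mathbb E\|\widehat U_t-U_t\|_n\le\sqrt{|\mathcal P_n|/n}\le n^{-1/4}$. By McDiarmid's inequality, this norm exceeds $\epsilon_n$ with probability at most $e^{-\sqrt n/2}$. By Borel–Cantelli, almost surely for all large $n$,
$$\|\widehat S_t(\theta)-S_t(\theta)\|_n\le\epsilon_n(1+\|\theta\|_1)\quad\text{for all }t,\theta.\tag{3}$$
This gives (i). In (ii), along the subsequence,
$$\operatorname{neg}_n(S_t(\theta))\le2\epsilon_n(1+\|\theta^n\|_1)+\|\theta^n-\theta\|_1\to0.$$
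The left side is non-decreasing in $n$ because the partitions are nested. It is therefore always zero. So $S_t(\theta)$ is non-negative on a generating algebra, and hence on all Borel sets by the monotone class theorem. ∎

Through the end of Section B.2, we work on the event that (3) holds for all large $n$.

**Lemma 7.** *Suppose that $\Lambda_n\to\Lambda\in[1,\infty)$ and that $\theta^*$ uniquely minimizes $J_\Lambda$ on $K$. Then Algorithm 1, run with the possibly data-dependent weights $\Lambda_n$, is strongly consistent.*

*Proof.* By Lemma 6(i), eventually $J_{\Lambda_n}(\hat\theta)\le J_{\Lambda_n}(\theta^*)$. Since $\hat\theta\ge0$, the sequence $\hat\theta$ is bounded. By Lemma 6(ii), each limit point lies in $K$, and it minimizes $J_\Lambda$ there. Hence $\hat\theta\to\theta^*$ and $\hat a_t\to a_t$.

Put $D:=S_T(\theta^*)-S_{T-1}(\theta^*)$ and $\widehat D:=\widehat S_T(\hat\theta)-\widehat S_{T-1}(\hat\theta)$. Then
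$$\operatorname{err}(G)=1-a_T-D(G)/\theta_T^*,$$
and (3) gives $\|\widehat D-D\|_n\to0$. The set $\widehat G$ maximizes $\widehat D$ among unions of cells. Every such union $G$ therefore satisfies
$$D(\widehat G)\ge D(G)-2\|\widehat D-D\|_n.$$
As $n\to\infty$, unions of cells approximate any Borel set in $U_T$-measure. So the excess risk tends to zero. ∎

*Proof of Theorem 1.* By Lemma 7, it suffices to show that every $\theta\in K$ satisfies $\theta\ge\theta^*$ coordinatewise.

Let $T\le2$. Applying (2) to $\theta_1U_1\ge U_0$ gives $\theta_1\ge\theta_1^*$. If $T=2$, it follows that $\theta_2U_2\ge S_1(\theta)\ge S_1(\theta^*)$, and (2) gives $\theta_2\ge\theta_2^*$.

Now assume joint irreducibility. Put $\phi_t:=\theta_t/\theta_t^*$ and $\phi_0:=1$. The coefficient of $Q_{t-1}$ in $S_t(\theta)$ is $(\phi_t-\phi_{t-1})w_{t-1}$, and it must be non-negative. So $\phi_t\ge1$ for all $t$. ∎

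### B.2 Proof of Theorem 2

We use three facts about widths.

- They are 1-Lipschitz in Hausdorff distance.
- $\sigma_j(E)>0$ exactly when $j\le\dim E$.
- If $j=\dim E\ge1$, then $E$ contains the centered ball of radius $\sigma_j(E)$ in $\operatorname{span}E$.

For the last fact, take a unit vector $u\in\operatorname{span}E$ and $W=u^\perp\cap\operatorname{span}E$. This shows that the support function of $E$ at $u$ is at least $\sigma_j(E)$.

Let $M$ be the least integer such that $K$ contains a point $p_0\in[0,M-1]^T$. Set $B:=K\cap[0,M]^T$ and $E:=B-B$. For each $\theta\in K$, an initial part of the segment from $p_0$ to $\theta$ lies in $B$. So $B$ and $K$ have the same affine hull. Also $p_0+e_T\in B$, so $\dim E=\dim K\in\{1,\dots,T\}$. Let $\rho$ be the smallest positive width $\sigma_j(E^t)$, and put $L:=M/\rho$.

**Lemma 8.** *If $\Lambda\ge1+4L$, then $\theta^*$ uniquely minimizes $J_\Lambda$ on $K$.*

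*Proof.* Take $\theta\in K$ and put $h:=\theta-\theta^*$. Fix $t$ and let $v:=(h_1,\dots,h_{t-1})$. We claim that $h_t\ge-L\|v\|_2$.

If $t=1$ or $v=0$, the claim follows from (2). Otherwise $v\in\operatorname{span}E^{t-1}$, so $\rho v/\|v\|_2\in E^{t-1}$. This vector consists of the first $t-1$ coordinates of $p-q$ for some $p,q\in B$. The map $S_{t-1}$ is affine and depends only on those coordinates. Therefore
$$S_{t-1}(\theta^*)=S_{t-1}(\theta)+\frac{\|v\|_2}{\rho}\big(S_{t-1}(q)-S_{t-1}(p)\big)\le(\theta_t+L\|v\|_2)\,U_t.$$
The inequality uses $S_{t-1}(\theta)\le\theta_tU_t$, $\ S_{t-1}(q)\le q_tU_t\le MU_t$ and $S_{t-1}(p)\ge0$. Now (2) proves the claim.

The claim implies $h_t\ge|h_t|-2L\sum_{s<t}|h_s|$. Summing over $t$,
$$J_\Lambda(\theta)-J_\Lambda(\theta^*)\ge\Big(1-\frac{2L}{\Lambda-1}\Big)\sum_s\Lambda^{-s}|h_s|\ge\frac12\sum_s\Lambda^{-s}|h_s|.\qquad∎$$

*Proof of Theorem 2.* Lemmas 7 and 8 give the second statement with $\Lambda_0=1+4L$. For the first, let $k=\dim K$. It suffices to show that $\widehat M=M$ eventually and that $\hat\rho\to\rho$.

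Lemma 6 and compactness give $\widehat M=M$ and $B\subseteq\widehat B$ for large $n$. They also give $\widehat B\to B$ in Hausdorff distance. Hence every width $\sigma_j(\widehat E^t)$ converges to $\sigma_j(E^t)$, and $\delta_n\to0$. Widths with positive limits eventually exceed $\sqrt{\delta_n}$. It remains to show that the other widths eventually do not.

Choose a $k$-dimensional subspace $W$ such that all of $\widehat E$ lies within $\delta_n$ of $W$. The set $E\subseteq\widehat E$ contains the ball of radius $\rho$ in its span. So every unit vector of $\operatorname{span}E$ is within $\delta_n/\rho$ of $W$. The two subspaces have equal dimension, and their largest principal angle is symmetric. Every unit vector of $W$ is thus within $\delta_n/\rho$ of $\operatorname{span}E$. Since vectors in $\widehat E$ have norm at most $M\sqrt T$,
$$\max_{v\in\widehat E}\operatorname{dist}(v,\operatorname{span}E)\le(1+L\sqrt T)\,\delta_n.$$
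Projection does not increase distances. Whenever $j>\dim E^t$, we therefore have $\sigma_j(\widehat E^t)\le(1+L\sqrt T)\delta_n$, which is eventually below $\sqrt{\delta_n}$. ∎

### B.3 A Lemma Shared by the Lower Bounds

Give $\Omega:=\{0,\dots,m\}^{\mathbb N}$ the product topology. The *level* of $\omega\in\Omega$ is $\lambda(\omega):=\liminf_j\omega_j$.

**Lemma 9.** *Suppose that, for each $n$, the law of the data is continuous in $\omega$ in total variation. Let a randomized procedure output a set $I_n$ of at most $r$ levels. Then some $\omega$ satisfies*
$$\liminf_n\Pr\nolimits_\omega[\lambda(\omega)\in I_n]\le r/(m+1).$$

*Proof.* Suppose not. The functions $p_{n,i}(\omega):=\Pr_\omega[i\in I_n]$ are continuous, so the sets
$$F_{i,N}:=\Big\{\omega:\ p_{n,i}(\omega)\ge\frac r{m+1}+\frac1N\text{ for all }n\ge N\Big\}$$
are closed. By assumption, $\bigcup_NF_{i,N}$ contains every sequence of level $i$.

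Let $\Omega(u,i)$ be the compact set of sequences that begin with the word $u$ and continue with symbols at least $i$. Start from the empty word $u_0$ and proceed through $i=0,\dots,m$. The sequences of level $i$ form a dense $G_\delta$ subset of $\Omega(u_i,i)$. By Baire's theorem, some $F_{i,N_i}$ contains a non-empty relatively open subset of $\Omega(u_i,i)$. Hence it contains $\Omega(u_{i+1},i)$ for some word $u_{i+1}$ that extends $u_i$ by symbols at least $i$.

The sequence $\omega=u_{m+1}mmm\cdots$ lies in all $m+1$ sets $F_{i,N_i}$. For large $n$, this gives $\mathbb E_\omega|I_n|=\sum_ip_{n,i}(\omega)>r$, a contradiction. ∎

Both constructions below encode $\omega$ through
$$z_i^j:=2^{-\#\{l\le j:\ \omega_l<i\}},\qquad z_i:=\lim_{j\to\infty}z_i^j\qquad(1\le i\le m,\ j\ge1).$$
The vector $z^j\in(0,1]^m$ depends only on the first $j$ symbols of $\omega$. Moreover,
$$z^j\downarrow z,\qquad z_1\ge\dots\ge z_m,\qquad z_i>0\iff i\le\lambda(\omega).\tag{4}$$
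Each construction also uses a sufficiently small constant $\xi>0$. Constants in $O(\xi)$ depend only on $m$.

### B.4 Proof of Theorem 3

Set $m:=T-1\ge2$. We build instances in which $z$ barely affects the first $m$ priors, while $\lambda$ has a fixed effect on the last one.

**Directions** In $\mathbb R^m$, let $v_i:=e_i+e_{i+1}$ for $i<m$, and let $v_m:=e_{m-1}$. Define $\chi\in\mathbb R^m$ by $\chi_l:=(-1)^{m-l+1}$. The vectors $v_1,\dots,v_{m-1}$ are independent and orthogonal to $\chi$, while $\langle\chi,v_m\rangle=1$. So the $v_i$ form a basis.

Let $(v_i^*)$ be the dual basis. Fix $\eta>0$ small enough that every $\ell_i:=\chi+\eta v_i^*$ has the same strict coordinate signs as $\chi$. Define
$$y(z):=\xi\sum_iz_iv_i,\qquad f_i(z):=z_m+\eta z_i.$$
Then $\langle\ell_i,y(z)\rangle=\xi f_i(z)$. By (4), $f_i(z)>0$ exactly when $i\le\lambda$.

Set $\vartheta_0:=1$, and for $1\le t\le m$ set
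$$\vartheta_t(z):=1-\sum_{l\le t}y_l(z),\qquad\beta_t(z):=\frac{y_t(z)}{\vartheta_t(z)}.$$
The $v_i$ are non-negative, so each $\beta_t$ is continuous and coordinatewise non-decreasing on $[0,1]^m$. Hence $\beta_t(z^j)\downarrow\beta_t(z)$.

**Observed measures** We define measures $V_0,\dots,V_T$ on countably many fixed, distinct atoms. Each atom has a *profile* $(s_0,\dots,s_m)$. Its masses are $V_l=s_{l-1}+s_l$ for $0\le l\le m$, where $s_{-1}=0$. Its last mass $V_T$ is specified separately. Write $c_i:=1+i/T$.

| Atom | Profile | $V_T$ |
|---|---|---|
| $b_0$ | $s_l=1$ for all $l$ | $1$ |
| $b_i$, $1\le i\le m$ | $s_l=\mathbf 1\{l\ge i\}$ | $2/c_{i-1/2}$ |
| $b_T$ | $s_l=0$ for all $l$ | $1$ |
| pin $(t,j)$, $1\le t\le m$ | $s_l=0$ for $l<t-1$; $\ s_{t-1}=1$; $\ s_t=\beta_t(z^j)$; $\ s_l=1$ for $l>t$ | $2$ |
| detector $(i,j)$, $1\le i\le m$ | $s_{l-1}=\lvert(\ell_i)_l\rvert$ for $1\le l\le m$; $\ s_m=0$ | $\xi f_i(z^j)/c_i$ |

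Here $j$ ranges over the positive integers. All masses of a pin or detector with index $j$ are then multiplied by $\xi2^{-j}$. We omit this factor when computing at a single atom.

Let $U_t:=V_t/|V_t|$. The pins and detectors of index at most $j$ depend only on the first $j$ symbols of $\omega$, and the remaining ones have total mass $O(2^{-j})$. So each $U_t$ is continuous in $\omega$ in total variation, and so is the law of any finite sample.

**Residues** Put $R_0:=V_0$ and $R_t:=\vartheta_t(z)V_t-R_{t-1}$ for $1\le t\le m$. By induction, at every atom,
$$R_t=\vartheta_t(z)s_t+\sum_{l=1}^t(-1)^{t-l+1}y_l(z)s_{l-1}.\tag{5}$$
In particular $R_t=s_t+O(\xi)$, and $R_t=0$ before the first non-zero profile entry. For small $\xi$, this proves $R_t\ge0$ in all but two cases. In those cases, (5) gives
$$R_t=\vartheta_t(z)\big(\beta_t(z^j)-\beta_t(z)\big)\ \text{ at pin }(t,j),\qquad R_m=\xi f_i(z)\ \text{ at detector }(i,j).$$
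Both quantities are non-negative.

At pin $(t,j)$ we also have $R_{t-1}=\vartheta_{t-1}(z)$, so $R_t/R_{t-1}\to0$ as $j\to\infty$. Thus $\kappa(R_t\mid R_{t-1})=0$ for all $t\le m$.

Finally, define
$$c:=\sup_x\frac{R_m(x)}{V_T(x)},\qquad R_T:=cV_T-R_m.$$
The ratio $R_m/V_T$ is $1+O(\xi)$ at $b_0$, and at most $1+O(\xi)$ at every other $b_i$ and every pin. At detector $(i,j)$ it equals $c_if_i(z)/f_i(z^j)$. This is zero if $i>\lambda$, and it increases to $c_i$ as $j\to\infty$ if $i\le\lambda$. Therefore
$$c=c_\lambda+O(\xi).$$
By the choice of $c$, we have $R_T\ge0$ and $\kappa(R_T\mid R_m)=0$.

**The instance** Each $V_t$ with $t\ge1$ is proportional to $R_{t-1}+R_t$. So
$$Q_t:=\frac{R_t}{|R_t|},\qquad a_t:=\frac{|R_{t-1}|}{|R_{t-1}|+|R_t|}$$
define an instance of depth $T$ with observed distributions $U_t$. Irreducibility also holds in the reverse direction, because $R_{t-1}(b_t)=0<R_t(b_t)$.

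For $t\le m$, we have $|R_t|=t+1+O(\xi)$, so $a_t=t/(2t+1)+O(\xi)$. The last prior is
$$a_T=\frac{T}{c_\lambda Z}+O(\xi),\qquad Z:=2+\sum_{i=1}^m\frac2{c_{i-1/2}}.$$
Clearly $Z<2T$. The numbers $c_{i-1/2}$ have mean below $3/2$, so Jensen's inequality gives $Z>4T/3$. Since $1\le c_\lambda<2$, all priors lie in $[1/4,3/4]$ for small $\xi$.

**Decoding the level** Consecutive values of $T/(c_iZ)$ differ by more than $1/(8T)\ge3\tau$. For small $\xi$, rounding any $\tau$-accurate estimate of $a_T$ to the nearest of these values recovers $\lambda$.

For classifiers, consider $b_i$ with $1\le i\le m$. Its $U_T$-mass exceeds $1/(2T)$. The posterior probability of the class of $Q_{T-1}$ at this atom is
$$\frac{R_m(b_i)}{cV_T(b_i)}=\frac12+\frac{i-\frac12-\lambda}{2(T+\lambda)}+O(\xi).$$
For small $\xi$, this differs from $1/2$ by more than $1/(8T)$. Departing from the Bayes label at $b_i$ thus costs more than $\frac1{2T}\cdot\frac2{8T}=\tau$. So a classifier $G$ with excess risk below $\tau$ contains exactly $\lambda$ of the atoms $b_1,\dots,b_m$.

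In either case, an $r$-list learner yields a set of at most $r$ levels that contains $\lambda$ whenever the learner $\tau$-succeeds. Lemma 9 with $m+1=T$ completes the proof. ∎

### B.5 Proof of Theorem 5

Let $\beta(z):=1+\xi\sum_iz_i$, and let $g_i:=1-i/(m+1)$ for $0\le i\le m$. Define measures $(P,N,V)$ by the following masses on distinct atoms:

- two atoms with masses $(1,0,1)$ and $(0,1,2)$;
- for each $j\ge1$, a pin with masses $\xi2^{-j}\big(0,\ 1,\ \beta(z^j)\big)$;
- for each $1\le i\le m$ and $j\ge1$, a detector with masses $\xi2^{-j}\big(\xi z_i^j,\ 1,\ \beta(z^j)+g_i\xi z_i^j\big)$.

As before, these measures are continuous in $\omega$ in total variation.

Put $R:=V-\beta(z)N$. By (4), $R\ge0$ when $\xi\le1/m$. The pins give $\kappa(R\mid N)=0$, and the first atom gives $\kappa(N\mid P)=0$. Normalize $P,N,R$ to obtain $Q_0,Q_1,Q_2$, and take $a_1=1/2$ and $a_2=\beta(z)|N|/|V|$. This is an instance of depth two with $U_2=V/|V|$. The law of all the data, including the labeled negatives, is continuous in $\omega$.

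It remains to compute $\gamma$. The ratio $R/P$ equals $1=g_0$ at the first atom. At detector $(i,j)$ it equals
$$g_i+\frac{\beta(z^j)-\beta(z)}{\xi z_i^j}.$$
If $i\le\lambda$, then $z_i>0$, and the infimum over $j$ is $g_i$. If $i>\lambda$, then $z_i=0$, so the fraction is at least one. No other atom has mass under $P$. Hence $\kappa(R\mid P)=g_\lambda$ and
$$\gamma=g_\lambda\,\frac{|P|}{|R|}=\frac{g_\lambda}2+O(\xi).$$

The values $g_i/2$ are spaced $1/(2(m+1))>2\tau$ apart. For small $\xi$, any number within $\tau$ of $\gamma$ therefore determines $\lambda$ by rounding. Lemma 9 completes the proof. ∎
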